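# Nearly Optimal Linear Embeddings by a Branching Perceptron

Claude

*Autonomous unpublished manuscript*

***Abstract*—Grant, Hegde, and Indyk showed how to embed $n$ vectors of $\mathbb{R}^d$ linearly into $\mathbb{R}^k$ with distortion at most $\epsilon_{opt}(k)+\delta$, where $\epsilon_{opt}(k)$ is the least distortion of an orthonormal embedding. Their proof combines a random projection with a search over a net on a sphere. We give a short proof that uses neither, and quotes no outside result. Starting from the zero matrix, we find the most distorted input vector and try $2k$ small corrections. Unless the current matrix is already good enough, one of these corrections moves it closer to an optimal one. The algorithm is deterministic and runs in time $O(nd)\,(2k)^{O(k^2/\delta^2)}$, which removes a factor of $\log n$ from the original exponent.**

## I. Introduction

A random projection reduces the dimension of a dataset without looking at it. When the target dimension is very small, a map chosen for the data at hand can do much better, and one would like to compute a nearly optimal such map.

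Let $V\subset\mathbb{R}^d$ consist of $n\ge 2$ nonzero vectors. Our maps are linear and our errors are relative, so we rescale these vectors to unit length. The *distortion* of a $k\times d$ matrix $A$ is

$$D(A)=\max_{v\in V}\,\bigl|\,\|Av\|^2-1\,\bigr|. \tag{1}$$

An embedding is *orthonormal* if its matrix has orthonormal rows. We write $\epsilon_{opt}(k)$ for the minimum of $D$ over orthonormal embeddings into $\mathbb{R}^k$.

The main theorem of Grant, Hegde, and Indyk [1, Theorem 2.1] states that, for $k<d$ and $\delta>0$, a linear embedding into $\mathbb{R}^k$ with distortion at most $\epsilon_{opt}(k)+\delta$ can be found in time

$$O(n^2)\,(k/\delta)^{O(k^2\log(n)/\delta^2)}. \tag{2}$$

Their algorithm is randomized, and its output need not be orthonormal. The bound (2) leaves out the polynomial cost of reading and projecting the $d$-dimensional input. We measure time in operations on real numbers. We also assume $\delta<1$, since otherwise the zero matrix is a valid answer.

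### A. Our Contributions

The proof in [1] has three parts. A Johnson–Lindenstrauss (J-L) map [2] approximately preserves the inner products between $V$ and an unknown optimal basis. A volume argument supplies a net on the sphere of the reduced space, in which the images of the basis vectors are guessed. Finally, the errors from the two approximations are combined.

- We prove the theorem with no probability, no intermediate space, and no net (Theorem 2.1). The proof consists of an estimate for a difference of squares and the expansion of a squared norm.
- The same proof gives a stronger statement: the algorithm is deterministic, and its running time is linear in the input size for fixed $k$ and $\delta$.

For completeness, we also recover the single-pass property announced in [1] (Corollary 2.2), and we record their deterministic rounding guarantees in a single formula (Section III). The proof of Theorem 2.1 depends on neither.

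### B. Applications

Taking $V$ to be the normalized pairwise differences of a point set gives an embedding that approximately preserves its distances. This is the setting of the applications to similarity search and signal acquisition described in [1]. Our algorithm, like theirs, is exponential in $k$ and $1/\delta$, so its interest is mainly theoretical.

### C. Prior Work

By Pythagoras' theorem, the distortion of the projection onto a subspace $U$ is $\max_{v\in V}\operatorname{dist}(v,U)^2$. Computing $\epsilon_{opt}(k)$ therefore amounts to fitting a $k$-dimensional flat to $V\cup -V$. Har-Peled and Varadarajan [3] and Panigrahy [4] gave linear-time approximation schemes for that problem. Their guarantees are multiplicative, and hence stronger than ours. However, their time bounds are doubly exponential in $k$, and so do not yield (2).

Another route is to find a few input points whose span contains a good flat [5, 6], after which one must still search within that span. Kerber and Raghvendra [7] combined such coresets with random projections. Sheth, Garg, and Dasgupta [8] studied the problem of [1] through Lagrange duality, obtaining a ratio that depends on the spectrum of the data.

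The ideas behind our proof are not new. The update and its analysis are those of the perceptron [9], and Zhang [10] used mistake bounds of this kind to cover classes of linear functions. The closest precedent is Panigrahy's algorithm [4, Theorems 4 and 7], which builds on guessing arguments in [3, 11]. It picks an uncovered point, guesses one of a few moves, and shows that the right guess reduces the squared distance to an optimal solution. His algorithm for cylinders with a known point on the axis essentially handles our case $k=1$.

What we add is to run this argument on arbitrary $k\times d$ matrices instead of on flats. There is then no orthogonality to maintain and no induction on $k$.

## II. Exhaustive Search

We write $e_1,\dots,e_k$ for the standard basis of $\mathbb{R}^k$, and $\|M\|_F^2$ for the sum of the squared entries of a matrix $M$.

**Theorem 2.1:** Let $V$ be a set of $n$ unit vectors in $\mathbb{R}^d$, let $1\le k<d$ and $0<\delta<1$, and put $T=\lceil 9k^2/\delta^2\rceil$. A deterministic algorithm finds a $k\times d$ matrix $A$ with $D(A)\le\epsilon_{opt}(k)+\delta$ in time $O(nd)\,(2k)^{T+1}$.

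*Proof:* Put $\eta=\delta/(3\sqrt{k})$. The algorithm builds a tree of $k\times d$ matrices whose root is the zero matrix. At a node $A$ of depth less than $T$, it picks one $v\in V$ attaining the maximum in (1), and creates the $2k$ children

$$A\pm\eta\,e_iv^\top,\qquad i=1,\dots,k.$$

It returns a node of least distortion. There are at most $2(2k)^T$ nodes, and each takes time $O(ndk)$.

Let $\Phi$ be an orthonormal embedding with $D(\Phi)=\epsilon_{opt}(k)$. Suppose, for a contradiction, that every node has distortion greater than $D(\Phi)+\delta$. Consider a node $A$ of depth less than $T$, with its chosen vector $v$, and put $r=\|(\Phi-A)v\|$. By the choice of $v$, and since $\|\Phi v\|\le1$,

$$\delta< D(A)-D(\Phi)\le\bigl|\,\|Av\|^2-\|\Phi v\|^2\,\bigr|\le r(2+r).$$

This forces $r>\delta/3=\eta\sqrt{k}$. Hence one of the $k$ coordinates of $(\Phi-A)v$ exceeds $\eta$ in absolute value, say $s\,e_i^\top(\Phi-A)v>\eta$ with $s=\pm1$. The child $A'=A+s\eta\,e_iv^\top$ then satisfies

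$$
\begin{aligned}
\|\Phi-A'\|_F^2&=\|\Phi-A\|_F^2-2\eta s\,e_i^\top(\Phi-A)v+\eta^2\\
&<\|\Phi-A\|_F^2-\eta^2 .
\end{aligned}\tag{3}
$$

The squared distance from the root to $\Phi$ is $\|\Phi\|_F^2=k$. Following such children for $T$ steps, we reach a node whose squared distance to $\Phi$ is less than $k-T\eta^2\le0$, which is impossible. ∎

*Comparison with (2).* The dimension $d$ can be kept out of the search, as it is in (2). First compute all inner products between vectors of $V$, in time $O(n^2d)$. Then represent a node $A$ by the list $(Ax)_{x\in V}$, using the identity

$$(A\pm\eta\,e_iv^\top)x=Ax\pm\eta\langle v,x\rangle e_i .$$

The search now takes time $O(n)(2k)^{T+1}$, and the winning matrix is assembled from its path in time $O(Td)$. If $k\ge2$ or $\delta\le1/2$, then $2k\le(k/\delta)^2$; in the remaining case the tree has constant size. So the search always takes time $O(n)(k/\delta)^{O(k^2/\delta^2)}$, which is within (2). This completes the proof of the theorem of [1].

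*Orthonormal output.* The output can be made orthonormal at the cost of one singular value decomposition per node. Replace each child by its nearest point, in Frobenius norm, in the convex set of matrices with operator norm at most $1$; this caps its singular values at $1$. The set contains $\Phi$, so the replacement does not increase the distance to $\Phi$, and the decrease in (3) persists. Let $A$ be the resulting output, and let $\Psi$ have $k$ orthonormal rows whose span contains the rows of $A$. Then $\|Av\|=\|A\Psi^\top\Psi v\|\le\|\Psi v\|\le1$ for all $v\in V$, so $D(\Psi)\le D(A)$.

To read the data only once and in small space, we store a random sketch of it, as in [1, 7]. Only here do we need the J-L lemma, in the following form [2, 12]. There is an absolute constant $C$ such that, for any $m\ge2$ fixed vectors in $\mathbb{R}^d$, any $0<\alpha<1$, and any integer $q\ge C\alpha^{-2}\log m$, a $q\times d$ matrix with independent $N(0,1/q)$ entries preserves all $m$ squared norms up to factors in $[1-\alpha,1+\alpha]$, with probability at least $1-1/m$.

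**Corollary 2.2:** Suppose $n$ is known in advance. With probability at least $1-1/(2n)$, a linear embedding into $\mathbb{R}^k$ with distortion at most $\epsilon_{opt}(k)+\delta$ can be found in one pass over $V$. The space used is $O((n+d)q+k^2/\delta^2)$ and the time is $O(ndq)+O(nq)(2k)^{O(k^2/\delta^2)}$, where $q=O(k+\log(n)/\delta^2)$.

*Proof:* Put $\epsilon=\epsilon_{opt}(k)$ and $\alpha=\delta/6$, and draw a J-L matrix $G$ with $q=k+\lceil C\alpha^{-2}\log 2n\rceil$ rows. As each $v$ arrives, store $w_v=Gv/\|Gv\|$. Apply Theorem 2.1 to the vectors $w_v$ with accuracy $\alpha$, obtaining a matrix $A$, and return the map $x\mapsto A(Gx)$. A depth-first traversal of the tree needs to keep only the current matrix and the updates along the current path. This gives the stated space and time.

Let $U$ be an optimal subspace for $V$, and let $\Pi$ be the orthogonal projector onto it. With the stated probability, $G$ preserves the squared norms of the $2n$ vectors $v$ and $v-\Pi v$ up to factors $1\pm\alpha$. In that event,

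$$\operatorname{dist}(w_v,GU)^2\le\frac{\|G(v-\Pi v)\|^2}{\|Gv\|^2}\le\frac{1+\alpha}{1-\alpha}\,\epsilon\le\epsilon+3\alpha .$$

Since $\dim GU\le k$, the distortion of $A$ on the vectors $w_v$ is at most $\epsilon+4\alpha$. It is also at most $1$, the distortion of the root, so $\|Aw_v\|^2\le2$. Hence $\|AGv\|^2=\|Aw_v\|^2\|Gv\|^2$ differs from $\|Aw_v\|^2$ by at most $2\alpha$, and $D(AG)\le\epsilon+6\alpha=\epsilon+\delta$. ∎

## III. Convex Programming

The second algorithm of [1] runs in polynomial time and trades dimension for distortion. Its general guarantee [1, Theorem 3.2] is stated there with the proof omitted. We include a proof for completeness. It is the eigenvalue argument of [1] with the target dimension left free, and we claim no new idea in it.

After the substitution $P=I-X$, the semidefinite program of [1], which goes back to [13], is

$$
\begin{aligned}
\text{minimize}\quad&\gamma\\
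\text{subject to}\quad&v^\top(I-P)v\le\gamma\quad(v\in V),\\
&\operatorname{trace}(P)=k,\quad 0\preceq P\preceq I .
\end{aligned}\tag{4}
$$

As in [1], we treat solving (4) and diagonalizing a matrix as polynomial-time steps, leaving numerical precision aside.

**Theorem 3.1:** Let $(P,\gamma)$ be optimal for (4), and let $k\le q<d$. The top $q$ eigenvectors of $P$ give an orthonormal embedding into $\mathbb{R}^q$ with distortion at most

$$\Bigl(1+\frac{k}{q+1-k}\Bigr)\epsilon_{opt}(k).$$

*Proof:* For an optimal orthonormal embedding $\Phi$, the pair $(\Phi^\top\Phi,\epsilon_{opt}(k))$ is feasible, so $\gamma\le\epsilon_{opt}(k)$. Let $P$ have eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ and corresponding orthonormal eigenvectors $u_1,\dots,u_d$. The eigenvalues sum to $k$, so $\lambda_j\le k/(q+1)$ for $j>q$. For each $v\in V$, therefore,

$$\gamma\ \ge\ \sum_{j=1}^d(1-\lambda_j)\langle u_j,v\rangle^2\ \ge\ \frac{q+1-k}{q+1}\sum_{j>q}\langle u_j,v\rangle^2 .$$

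The last sum is the squared length that $v$ loses under the embedding. ∎

Taking $q=k$ gives the factor $k+1$ of [1, Theorem 3.1]. For any $\delta>0$, taking $q=\lceil(1+1/\delta)k\rceil$ gives the factor $1+\delta$ of [1, Theorem 3.2]; if this $q$ is at least $d$, no reduction is needed.
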